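# Exact Relaxation for Semidefinite Rank Minimization with a Noisy Extended Lyapunov Constraint: The Threshold $p=1/2$ at Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Xiu proved that if an extended Lyapunov equation has a positive semidefinite solution, then Schatten $p$-minimization finds its lowest-rank semidefinite solution for every $p\in(0,1]$. We extend their theorem to noisy data. The equation is imposed up to a tolerance $\epsilon$ that exceeds the data error by a fixed factor and is small in terms of the noiseless instance and $p$. Every Schatten $p$-minimizer is then within $O(\sqrt\epsilon)$ of the noiseless solution, and it has minimal rank if $p<1/2$. No stability or restricted injectivity assumption is needed. The threshold is sharp: for every $p\in[1/2,1]$ and every order $n\ge3$, there is an instance with minimal rank one whose Schatten $p$-minimizers all have rank at least $n-1$. If the noiseless operator has no eigenvalue with positive real part, the sharp condition is $p<1$. Both results extend to characterizations among strictly increasing concave spectral surrogates. Under the same small-noise assumptions, one convex weighted trace problem, built from the noisy data, is always exact and has error $O(\epsilon)$.

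**Key words.** Rank minimization, Exact relaxation, Schatten $p$-norm, Extended Lyapunov equation, Noisy data.

**AMS subject classifications.** 15A24, 15B48, 90C22, 90C31.

## 1. Introduction

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices and $\mathcal S^n_+$ its positive semidefinite cone. The problem

$$\min\{\operatorname{rank}(X):\ \mathcal A(X)=b,\ X\in\mathcal S^n_+\},$$

with $\mathcal A$ linear, is NP-hard. One usually replaces the rank by $\|X\|_p^p=\sum_i\lambda_i(X)^p$, where $p\in(0,1]$ and $\lambda_1(X)\ge\dots\ge\lambda_n(X)$ are the eigenvalues. We call a relaxation *exact* if each of its solutions minimizes the rank.

For several constraints from control theory, exactness follows from the existence of a least feasible matrix. Mesbahi and Papavassilopoulos [10] used this idea for Lyapunov-type inequalities, and Parrilo and Khatri [11] developed it for cone-invariant inequalities. Luo, Tao and Xiu [8] treated continuous and discrete Lyapunov equations over symmetric cones. Our starting point is the extended Lyapunov equation

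$$AX+XA^\top+WXW^\top+BB^\top=0,\qquad X\in\mathcal S^n_+. \tag{1.1}$$

Luo and Xiu [9, Theorem 3.2] proved that, if (1.1) is feasible, then the rank and all the functions $\|X\|_p^p$, $0<p\le1$, have the same unique minimizer $X^*$, and $\operatorname{rank}(X^*)\ge\operatorname{rank}(B)$.

Low rank in (1.1) is fragile. If $X$ is a solution and $Xv=0$, then $B^\top v=0$ and $XW^\top v=0$, and hence $XA^\top v=0$. Thus every solution is positive definite when $(A,B)$ is controllable, which is the case after a generic perturbation. To find the low-rank solution from inexact data, one has to allow a residual. We ask whether the relaxations remain exact when this is done.

Write (1.1) as $\mathcal L(X)+Q=0$, and let $(\tilde{\mathcal L},\tilde Q)$ be the observed data. Fix any norm $|\cdot|$ on $\mathcal S^n$ and a tolerance $\epsilon\ge0$, and put

$$\tilde{\mathcal F}=\{X\in\mathcal S^n_+:\ |\tilde{\mathcal L}(X)+\tilde Q|\le\epsilon\}.$$

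A *surrogate* is a continuous, concave, strictly increasing function $\phi$ on $[0,\infty)$ with $\phi(0)=0$. Examples are $t^p$ for $0<p\le1$ and $\log(1+t/a)$ for $a>0$. We compare

$$(\tilde P_0)\quad\min_{X\in\tilde{\mathcal F}}\operatorname{rank}(X)
\qquad\text{and}\qquad
(\tilde P_\phi)\quad\min_{X\in\tilde{\mathcal F}}f(X),\quad f(X):=\sum_{i=1}^n\phi(\lambda_i(X)).$$

Existing results on noisy low-rank recovery use further hypotheses. Huang et al. [7] bound the error of Schatten $p$-minimization with perturbed data under a restricted isometry condition. Bach [1] and Vaiter, Peyré and Fadili [14] recover the rank by convex penalization. They require a nondegenerate dual certificate and at least injectivity of the operator on the tangent space of the fixed-rank manifold. Fadili, Nghia and Tran [5] obtain errors $O(\epsilon)$ and $O(\sqrt\epsilon)$ by assuming linear and quadratic growth at the minimizer, respectively. For (1.1), both restricted isometry and injectivity on the tangent space can fail.

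On the noiseless equation we assume only feasibility, as in [9]. When $\epsilon$ is sufficiently small and exceeds the data error by a fixed factor, we prove the following.

1. Every solution of $(\tilde P_0)$ or $(\tilde P_\phi)$ is within $O(\sqrt\epsilon)$ of $X^*$, and $(\tilde P_\phi)$ is exact if $\phi(t)/\sqrt t\to\infty$ as $t\downarrow0$. If $\mathcal L$ has no eigenvalue with positive real part, then $\phi(t)/t\to\infty$ suffices (Theorem 3.3). The case $\epsilon=0$ is the theorem of Luo and Xiu.
2. For $\epsilon>0$, a weighted trace relaxation is exact and has error $O(\epsilon)$. Its weight depends only on the observed data and $\epsilon$ (Theorem 3.4).
3. For every $n\ge3$ and every norm, each of the two conditions on $\phi$ is necessary for exactness on the corresponding class of equations, and the rate $\sqrt\epsilon$ is attained (Theorem 3.5).

Section 2 collects the facts on the operator $\mathcal L$ that we need. Section 3 contains the main results, and Section 4 concludes.

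## 2. Preliminaries

We write $\|\cdot\|$ for the spectral norm and $\langle X,Y\rangle=\operatorname{tr}(XY)$. The symbol $|\cdot|$ also denotes the operator norm induced by $|\cdot|$. For a subspace $U\subseteq\mathbb R^n$, let $\Pi_U$ be its orthogonal projector, let $\mathcal S(U)$ be the space of symmetric matrices with range in $U$, and let $\mathcal S_+(U)=\mathcal S(U)\cap\mathcal S^n_+$.

A linear map $\mathcal L$ on $\mathcal S^n$ is *exponentially positive* if $e^{t\mathcal L}(\mathcal S^n_+)\subseteq\mathcal S^n_+$ for all $t\ge0$; see [4, 12]. The maps $X\mapsto AX+XA^\top$ and $X\mapsto WXW^\top$ have this property, and so does their sum, by the Lie product formula. This is the only property of the operator in (1.1) that we use.

**Standing assumption.** The map $\mathcal L$ is exponentially positive, $0\ne Q\in\mathcal S^n_+$, and
$$\mathcal F=\{X\in\mathcal S^n_+:R(X)=0\}\neq\emptyset,\qquad R(X):=\mathcal L(X)+Q.$$
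The excluded case $Q=0$ has the trivial solution $X^*=0$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\mathcal L$, $Q$, the norm and the parameters fixed in a statement. They never depend on $\epsilon$ or on the perturbed data.

We use three standard facts.

**Lemma 2.1.**

(i) *(Perron–Frobenius theorem, [2, Chapter 1]) If a linear map preserves a proper cone, then its spectral radius is an eigenvalue of its adjoint, with an eigenvector in the dual cone.*

(ii) *(Growth dichotomy, see [15]) If $h:(0,1)\to[0,\infty)$ is semialgebraic, then either $h$ vanishes near $0$, or $h(\delta)/\delta^q$ has a finite positive limit as $\delta\downarrow0$ for some rational $q$.*

(iii) *Orthogonal projectors $\Pi_1,\Pi_2$ of equal rank satisfy $\|\Pi_1-\Pi_2\|=\|(I-\Pi_1)\Pi_2\|$.*

Put $G_t=\int_0^te^{s\mathcal L}Q\,ds$. Integrating the derivative of $e^{s\mathcal L}X$ gives, for $X\succeq0$,

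$$X=e^{t\mathcal L}X+G_t-\int_0^te^{s\mathcal L}R(X)\,ds\ \succeq\ G_t-\int_0^te^{s\mathcal L}R(X)\,ds. \tag{2.1}$$

Call a subspace $U$ *invariant* if $\mathcal L(\mathcal S(U))\subseteq\mathcal S(U)$. The next lemma is the usual Gramian construction of the least solution. For (1.1), the existence of a least solution is [9, Proposition 3.1].

**Lemma 2.2.** *The limit $X^*=\lim_{t\to\infty}G_t$ exists and is the least element of $\mathcal F$. Let $V=\operatorname{range}(X^*)$, $r=\dim V$, $\Pi=\Pi_V$ and $\Pi^\perp=I-\Pi$. Then:*

(i) *$V$ is invariant, $Q\in\mathcal S(V)$, and all eigenvalues of $\mathcal L$ on $\mathcal S(V)$ have negative real part;*

(ii) *$\operatorname{range}(G_1)=V$;*

(iii) *$\|X-X^*\|\le C(|R(X)|+\|\Pi^\perp X\|)$ for all $X\in\mathcal S^n$.*

*Proof.* The matrices $G_t$ are nondecreasing, and by (2.1) they lie below every element of $\mathcal F$. So they converge. The function $R(G_t)=e^{t\mathcal L}Q$ has a limit and a convergent integral, so its limit is zero. Hence $X^*\in\mathcal F$.

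By (2.1), $e^{t\mathcal L}X^*=X^*-G_t$, which belongs to $\mathcal S_+(V)$ and tends to zero. Each $Y\in\mathcal S(V)$ lies between $-aX^*$ and $aX^*$ for some $a>0$. Thus $e^{t\mathcal L}Y$ stays in $\mathcal S(V)$ and tends to zero. Since $Q=-\mathcal L(X^*)$, this proves (i).

If $G_1v=0$, then $v^\top(e^{s\mathcal L}Q)v$ vanishes on $[0,1]$, and by analyticity for all $s$. Hence $X^*v=0$. Together with $G_1\preceq X^*$, this gives (ii).

For (iii), note that $\|X-\Pi X\Pi\|\le2\|\Pi^\perp X\|$ and
$$\mathcal L(\Pi X\Pi-X^*)=R(X)-\mathcal L(X-\Pi X\Pi),$$
and invert $\mathcal L$ on $\mathcal S(V)$. $\square$

Outside $\mathcal S(V)$ the operator may be singular or unstable. The following lemma separates off its exponentially growing part.

**Lemma 2.3.** *Let $U$ have maximal dimension among the invariant subspaces containing $V$ for which $\mathcal L|_{\mathcal S(U)}$ has no eigenvalue with positive real part. Put $\pi(X)=\Pi_{U^\perp}X\Pi_{U^\perp}$. Then*
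$$\|\pi(X)\|\le C|R(X)|\qquad\text{for all }X\in\mathcal S^n_+.$$

*Proof.* Such a $U$ exists by Lemma 2.2(i). For $Y\in\mathcal S_+(U^\perp)$, the matrix $e^{t\mathcal L^*}Y$ is positive semidefinite and orthogonal to $\Pi_U$, so it lies in $\mathcal S(U^\perp)$. Thus $\mathcal L^*$ preserves $\mathcal S(U^\perp)$, which means that $\pi\mathcal L=\pi\mathcal L\pi$. As $\pi(Q)=0$, we get $\pi(R(X))=\pi\mathcal L(\pi(X))$. By compactness, it suffices to show that no nonzero $Z\in\mathcal S_+(U^\perp)$ satisfies $\pi\mathcal L(Z)=0$.

Suppose that such a $Z$ exists, and put $U'=U\oplus\operatorname{range}(Z)$. We have $\pi(e^{t\mathcal L}Z)=Z$. So the quadratic form of the semidefinite matrix $e^{t\mathcal L}Z$ vanishes on $U'^\perp$, and therefore $e^{t\mathcal L}(\Pi_U+Z)\in\mathcal S(U')$. Every element of $\mathcal S(U')$ lies between two multiples of $\Pi_U+Z$, so $U'$ is invariant.

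By maximality of $U$, the spectral radius $\varrho$ of $e^{\mathcal L}$ on $\mathcal S(U')$ exceeds one. Lemma 2.1(i) gives $0\ne Y\in\mathcal S_+(U')$ with
$$\langle Y,e^{\mathcal L}X\rangle=\varrho\langle Y,X\rangle\qquad(X\in\mathcal S(U')).$$
Since $e^{j\mathcal L}\Pi_U$ grows at most polynomially in $j$, we must have $\langle Y,\Pi_U\rangle=0$. Hence $Y=\pi(Y)$ and $\langle Y,Z\rangle=\langle Y,\Pi_U+Z\rangle>0$. But then
$$\varrho\langle Y,Z\rangle=\langle Y,\pi(e^{\mathcal L}Z)\rangle=\langle Y,Z\rangle,$$
a contradiction. $\square$

We now specify the noise. Fix $\kappa\in[0,1)$. The data $(\tilde{\mathcal L},\tilde Q)$ are *$\epsilon$-admissible* if $\tilde{\mathcal L}$ is exponentially positive, $\tilde Q\in\mathcal S^n$, and

$$|X^*|\,|\tilde{\mathcal L}-\mathcal L|+|\tilde Q-Q|\le\kappa\epsilon. \tag{2.2}$$

For $\kappa>0$ this allows arbitrary perturbations of $A$, $W$ and $B$ whose size is a small multiple of $\epsilon$. The matrix $\tilde Q$ may be indefinite, and the perturbed equation need not have a semidefinite solution. Define $\tilde R$ and $\tilde G_t$ from the perturbed data in the same way as $R$ and $G_t$.

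**Lemma 2.4.** *Let $0\le\epsilon\le1$ and let the data be $\epsilon$-admissible. Then:*

(i) *$|\tilde R(X^*)|\le\kappa\epsilon$, and in particular $X^*\in\tilde{\mathcal F}$;*

(ii) *$|R(X)-\tilde R(X)|\le C\epsilon(1+\|X\|)$ for all $X\in\mathcal S^n$;*

(iii) *for each $t>0$ there is a constant $C_t$ such that $\|\tilde G_t-G_t\|\le C_t\epsilon$ and $X\succeq G_t-C_t\epsilon I$ for all $X\in\tilde{\mathcal F}$.*

*Proof.* Parts (i) and (ii) follow from (2.2). The first bound in (iii) holds because $G_t$ is a smooth function of $(\mathcal L,Q)$. The second follows by applying (2.1) to the perturbed data. $\square$

## 3. Main results

Two propositions prepare the main theorem. Set

$$\gamma=\begin{cases}1&\text{if }\mathcal L\text{ has no eigenvalue with positive real part},\\ 1/2&\text{otherwise.}\end{cases}$$

The first proposition makes the least element property quantitative. As in Sturm's error bounds [13], passing to a face of the cone costs a square root. Here one such step is enough in every dimension.

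**Proposition 3.1.** *For each $b>0$ there is $C$ such that every $X\in\mathcal S^n_+$ with $\|X\|\le b$ satisfies*
$$X\succeq X^*-C|R(X)|^\gamma I.$$

*Proof.* Take $U$ from Lemma 2.3 and define
$$h(\delta)=\sup\{\lambda_1(X^*-Y):\ Y\in\mathcal S_+(U),\ \|R(Y)\|\le\delta\}.$$
Then $0\le h\le\|X^*\|$ and $h(0)=0$. By the Tarski–Seidenberg theorem, $h$ is semialgebraic.

For $Y$ as in the supremum, $R(Y)\in\mathcal S(U)$. The semigroup grows at most polynomially on $\mathcal S(U)$, and $X^*-G_t=e^{t\mathcal L}X^*$ decays exponentially. So (2.1) gives constants $a,m>0$ such that
$$h(\delta)\le C\big(e^{-at}+\delta(1+t)^m\big)\qquad(t\ge0).$$
Taking $t=a^{-1}\log(1/\delta)$ gives $h(\delta)\le C\delta\log^m(1/\delta)$ for small $\delta$. This rules out any exponent $q<1$ in Lemma 2.1(ii). Since $h$ is bounded, $h(\delta)\le C\delta$ for all $\delta\ge0$.

If $\gamma=1$, then $U=\mathbb R^n$ and we are done. Otherwise put $Y=\Pi_UX\Pi_U$. Semidefiniteness and Lemma 2.3 give
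$$\|X-Y\|\le2\|\Pi_{U^\perp}X\|\le2\sqrt{\|X\|\,\|\pi(X)\|}\le C|R(X)|^{1/2}.$$
As $R(X)$ is bounded, also $\|R(Y)\|\le C|R(X)|^{1/2}$. The bound on $h$, applied to $Y$, completes the proof. $\square$

The second proposition restores feasibility without increasing the rank. Moving along the segment towards $X^*$ would in general increase the rank. We instead shrink the directions in $\ker\mathcal L$ by a factor $s$ and the remaining directions by $s^2$.

**Proposition 3.2.** *Fix $K>0$. The following holds for all sufficiently small $\epsilon>0$ and all $\epsilon$-admissible data. Let $Y\in\mathcal S^n_+$ have rank $r$ and satisfy*
$$\delta:=\|Y-X^*\|\le K\sqrt\epsilon,\qquad|\tilde R(Y)|\le\epsilon+\sigma,\qquad0\le\sigma\le\tfrac12(1-\kappa)\epsilon.$$
*Then there is $Y'\in\tilde{\mathcal F}$ of rank $r$ with*
$$\|Y'-Y\|\le C\frac{\delta\sigma}\epsilon,\qquad\|\Pi^\perp(Y'-Y)\Pi^\perp\|\le C\frac{\delta^2\sigma}\epsilon. \tag{3.1}$$

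*Proof.* Use blocks with respect to $V\oplus V^\perp$, so that $X^*=\operatorname{Diag}(D,0)$ with $D\succ0$. Let $\mathcal T=\{M\in\mathcal S^n:M_{22}=0\}$. For small $M\in\mathcal T$, put
$$\psi(M)=\operatorname{Diag}\big(0,\ M_{21}(D+M_{11})^{-1}M_{12}\big).$$
By the Schur complement formula, the semidefinite matrices of rank $r$ near $X^*$ are exactly the matrices $X^*+M+\psi(M)$. We have $\|\psi(M)\|\le C\|M\|^2$, and the derivative of $\psi$ at $M$ has norm at most $C\|M\|$.

Write $Y=X^*+M+\psi(M)$, so that $\|M\|\le2\delta$. Fix a complement $\mathcal T^1$ of $\mathcal T^0=\mathcal T\cap\ker\mathcal L$ in $\mathcal T$, and split $M=M^0+M^1$ accordingly. Both parts have norm at most $C\delta$. Moreover,
$$\mathcal L(M^1)=R(Y)-\mathcal L(\psi(M))$$
has norm at most $C\epsilon$, by Lemma 2.4(ii). Since $\mathcal L$ is injective on $\mathcal T^1$, we get $\|M^1\|\le C\epsilon$.

For $s\in[0,1]$, define
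$$M_s=sM^0+s^2M^1,\qquad Y_s=X^*+M_s+\psi(M_s).$$
Each $Y_s$ is semidefinite of rank $r$. Since $\tilde R$ is affine,
$$\tilde R(Y_s)-s^2\tilde R(Y)-(1-s^2)\tilde R(X^*)=\tilde{\mathcal L}\big((s-s^2)M^0+\psi(M_s)-s^2\psi(M)\big).$$
To bound the right side we use
$$
\begin{aligned}
|\tilde{\mathcal L}(M^0)|&=|(\tilde{\mathcal L}-\mathcal L)(M^0)|\le C\epsilon\delta,\\
\|\psi(M_s)-\psi(sM)\|&\le C\delta\,\|(s-s^2)M^1\|\le C(1-s)\epsilon\delta,\\
\|\psi(sM)-s^2\psi(M)\|&\le\|M\|^2\,\|(D+sM_{11})^{-1}-(D+M_{11})^{-1}\|\le C(1-s)\delta^3.
\end{aligned}
$$
Thus, for small $\epsilon$,
$$|\tilde R(Y_s)|\le s^2(\epsilon+\sigma)+(1-s^2)(\kappa\epsilon+C\epsilon^{3/2})\le\epsilon+\sigma-\tfrac12(1-s^2)(1-\kappa)\epsilon.$$
Choose $s$ with $1-s^2=2\sigma/((1-\kappa)\epsilon)$, and put $Y'=Y_s$. Then $Y'\in\tilde{\mathcal F}$. Finally, $\|M_s-M\|\le C(1-s^2)\delta$ and $\|\psi(M_s)-\psi(M)\|\le C(1-s^2)\delta^2$, which give (3.1). $\square$

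**Theorem 3.3.** *Let the standing assumption hold, and fix a norm $|\cdot|$, a number $\kappa\in[0,1)$ and a surrogate $\phi$. There are $\epsilon_0,C>0$ such that, for every $\epsilon\in[0,\epsilon_0]$ and all $\epsilon$-admissible data:*

(i) *the optimal value of $(\tilde P_0)$ is $r$, and each of its solutions satisfies $\|X-X^*\|\le C\sqrt\epsilon$;*

(ii) *$(\tilde P_\phi)$ has a solution, and each of its solutions satisfies $\|X-X^*\|\le C\epsilon^\gamma$;*

(iii) *if $\phi(t)/t^\gamma\to\infty$ as $t\downarrow0$, then every solution of $(\tilde P_\phi)$ solves $(\tilde P_0)$.*

*In particular, (iii) applies to $\phi(t)=t^p$ whenever $0<p<1/2$.*

*Proof.* (i) By Lemmas 2.2(ii) and 2.4(iii), every $X\in\tilde{\mathcal F}$ satisfies $X\succeq c\Pi-C\epsilon I$. Hence $\operatorname{rank}(X)\ge r$ for small $\epsilon$, and $X^*$ attains this bound.

Let $X\in\tilde{\mathcal F}$ have rank $r$, and let $\Pi'$ be the projector onto its range. Restricting the same inequality to $\ker X$ gives $\|(I-\Pi')\Pi\|\le C\sqrt\epsilon$. By Lemma 2.1(iii),
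$$\|\Pi^\perp X\|=\|(\Pi'-\Pi)X\|\le C\sqrt\epsilon\,\|X\|.$$
Lemmas 2.2(iii) and 2.4(ii) now give $\|X-X^*\|\le C\sqrt\epsilon(1+\|X\|)$. For small $\epsilon$ this bounds $\|X\|$, and (i) follows.

(ii) Consider any $X\in\tilde{\mathcal F}$ with $f(X)\le f(X^*)$. Write $\lambda_i=\lambda_i(X)$ and $\lambda_i^*=\lambda_i(X^*)$. Choose $\eta>0$ such that
$$\sum_{i\ge2}\big[\phi(\lambda_i^*)-\phi(\max\{\lambda_i^*-\eta,0\})\big]<\phi(\lambda_1^*+1)-\phi(\lambda_1^*).$$
Taking first $t$ large and then $\epsilon_0$ small in Lemma 2.4(iii), we obtain $X\succeq X^*-\eta I$. The inequality $f(X)\le f(X^*)$ then forces $\lambda_1\le\lambda_1^*+1$. So these matrices $X$ form a nonempty compact set, and a minimizer exists.

Proposition 3.1 and Lemma 2.4(ii) give
$$X\succeq X^*-C\epsilon^\gamma I. \tag{3.2}$$
By concavity, $\phi$ is Lipschitz on $[\lambda_r^*/2,\infty)$. Thus $\phi(\lambda_i)-\phi(\lambda_i^*)$ is at least $-C\epsilon^\gamma$ for $i\le r$, and it is nonnegative for $i>r$. These differences have a nonpositive sum, so
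$$\phi(\lambda_i)-\phi(\lambda_i^*)\le C\epsilon^\gamma\qquad(1\le i\le n). \tag{3.3}$$
The difference quotients of $\phi$ on a bounded interval are bounded below by a positive constant. Hence $\lambda_i-\lambda_i^*\le C\epsilon^\gamma$ for all $i$, and $\operatorname{tr}(X-X^*)\le C\epsilon^\gamma$. Together with (3.2), this proves (ii).

(iii) We may assume $\epsilon>0$ and $r<n$. Suppose that a solution $X$ of $(\tilde P_\phi)$ has $\tau:=\lambda_{r+1}(X)>0$. By (ii), $\tau\le C\epsilon^\gamma$. So $\phi(\tau)/\tau^\gamma\to\infty$ as $\epsilon\downarrow0$, uniformly in $X$ and in the data. By (3.3), $\phi(\tau)\le C\epsilon^\gamma$. Therefore $\tau/\epsilon\to0$, again uniformly.

Obtain $Y$ from $X$ by setting its last $n-r$ eigenvalues to zero. Then $Y$ has rank $r$, and
$$\|Y-X^*\|\le C\epsilon^\gamma,\qquad|\tilde R(Y)|\le\epsilon+C\tau,\qquad f(Y)\le f(X)-\phi(\tau).$$
For small $\epsilon$, Proposition 3.2 applies with $\sigma=C\tau$. It gives $Y'\in\tilde{\mathcal F}$ of rank $r$ with
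$$\|Y'-Y\|\le C\tau\epsilon^{\gamma-1}\le C\tau^\gamma.$$
The nonzero eigenvalues of $Y$ and $Y'$ are at least $\lambda_r^*/2$. Consequently, for small $\epsilon$,
$$f(Y')\le f(X)-\phi(\tau)+C\tau^\gamma<f(X).$$
This contradiction shows that $\operatorname{rank}(X)=r$. $\square$

At $\epsilon=0$, parts (i) and (ii) say that $X^*$ is the unique minimizer of the rank and of every surrogate. Lemma 2.2(i) gives $r\ge\operatorname{rank}(Q)$. Thus Theorem 3.3 contains [9, Theorem 3.2]. For $\epsilon>0$ the rank minimizer cannot be unique, since $tX^*$ is feasible for $t$ near one.

The principle that a non-Lipschitz penalty excludes small nonzero components is known from the lower bound theory of Chen, Xu and Ye [3]. In our setting, removing an eigenvalue $\tau$ and restoring feasibility costs at most $C\sqrt\tau$, which accounts for the exponent $1/2$.

The trace does not satisfy the condition in (iii), but a weight makes it exact. Let $\tilde G$ be obtained from $\tilde G_1=\int_0^1e^{s\tilde{\mathcal L}}\tilde Q\,ds$ by setting its negative eigenvalues to zero. For $\epsilon>0$, consider

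$$(\tilde P_H)\qquad\min_{X\in\tilde{\mathcal F}}\langle H,X\rangle,\qquad H=(\tilde G+\epsilon I)^{-1}.$$

This problem is convex, and it is a semidefinite program when $|\cdot|$ is the spectral or Frobenius norm. It does not require knowledge of $r$. It has the form of one step of the log-det heuristic of Fazel, Hindi and Boyd [6], started at the observed Gramian.

**Theorem 3.4.** *Let the standing assumption hold, and fix a norm $|\cdot|$ and $\kappa\in[0,1)$. There are $\epsilon_0,C>0$ such that, for every $\epsilon\in(0,\epsilon_0]$ and all $\epsilon$-admissible data, $(\tilde P_H)$ has a solution. Each solution $X$ solves $(\tilde P_0)$ and satisfies $\|X-X^*\|\le C\epsilon$.*

*Proof.* By Lemma 2.4(iii), $\|\tilde G-G_1\|\le C\epsilon$. So the first $r$ eigenvalues of $\tilde G$ lie in $[c,C]$, and the others lie in $[0,C\epsilon]$. Let $\Theta$ be the spectral projector for the latter group. Then $\|\Pi\Theta\|\le C\|G_1\Theta\|\le C\epsilon$, and Lemma 2.1(iii) gives
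$$\|\Theta-\Pi^\perp\|\le C\epsilon. \tag{3.4}$$
Write $H=H_1+H_2$ with $H_2=\Theta H\Theta$. We have
$$H\succeq cI,\qquad\|H_1\|\le C,\qquad c\epsilon^{-1}\Theta\preceq H_2\preceq\epsilon^{-1}\Theta,\qquad\langle H_2,X^*\rangle\le C\epsilon.$$
Since $X^*$ is feasible, a solution exists, and every solution $X$ has $\|X\|\le C$.

Put $d=\|X-X^*\|$ and $z=\|\Theta X\Theta\|$. Optimality gives
$$cz/\epsilon\le\langle H_2,X\rangle\le\langle H_1,X^*-X\rangle+\langle H_2,X^*\rangle\le C(d+\epsilon).$$
Also $\|\Theta X\|\le\sqrt{\|X\|z}$. So (3.4) and Lemmas 2.2(iii) and 2.4(ii) give $d\le C(\epsilon+\sqrt z)$. These two inequalities imply
$$d\le C\epsilon,\qquad z\le C\epsilon^2.$$

Suppose that $r<n$ and $\tau:=\lambda_{r+1}(X)>0$. The Courant–Fischer theorem gives $\tau\le z\le C\epsilon^2$. A unit eigenvector $v$ for $\tau$ satisfies $\lambda_r(X^*)\|\Pi v\|\le\|X^*v\|\le\tau+d$. Hence $\|\Theta v\|\ge1/2$ for small $\epsilon$. Truncating $X$ to its first $r$ eigenvalues therefore gives a matrix $Y$ with
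$$\langle H,X-Y\rangle\ge\tau\,v^\top Hv\ge c\tau/\epsilon.$$

Apply Proposition 3.2 with $\delta\le C\epsilon$ and $\sigma=C\tau$. By (3.1) and (3.4), the resulting $Y'\in\tilde{\mathcal F}$ satisfies
$$\|Y'-Y\|\le C\tau,\qquad\|\Theta(Y'-Y)\Theta\|\le C\epsilon\tau.$$
Thus $\langle H,Y'-X\rangle\le C\tau-c\tau/\epsilon<0$ for small $\epsilon$, contradicting optimality. So $\operatorname{rank}(X)\le r$, and Theorem 3.3(i) completes the proof. $\square$

Finally, we show that Theorem 3.3 is sharp. Classical Lyapunov equations with unperturbed data already provide the examples.

**Theorem 3.5.** *Let $n\ge3$, and fix any norm $|\cdot|$ and any surrogate $\phi$. In each case below there is a feasible equation (1.1) with $W=0$ and $r=1$ that has the stated property for $(\tilde{\mathcal L},\tilde Q)=(\mathcal L,Q)$.*

(i) *If $\liminf_{t\downarrow0}\phi(t)/\sqrt t<\infty$, then there are arbitrarily small $\epsilon>0$ for which every solution of $(\tilde P_\phi)$ has rank at least $n-1$. For $\phi(t)=t^p$ with $1/2\le p\le1$, this holds for all small $\epsilon>0$.*

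(ii) *If $\liminf_{t\downarrow0}\phi(t)/t<\infty$, then $A$ can be chosen Hurwitz so that, for all small $\epsilon>0$, every solution of $(\tilde P_\phi)$ has rank at least two.*

(iii) *With no condition on the surrogate, every solution of $(\tilde P_\phi)$ satisfies $\|X-X^*\|\ge c\sqrt\epsilon$ for all small $\epsilon>0$.*

*Proof.* Normalize $\phi(1)=1$. By concavity and strict monotonicity there is $a>0$ with
$$\min\{t,1\}\le\phi(t)\le1+a(t-1)\qquad(t\ge0).$$
Put $k=n-1$. Suppose that $X\succeq0$ has top left entry $X_{11}$ and lower right $k\times k$ block $Z$. Interlacing and the bounds $X_{11}\le\lambda_1(X)\le\operatorname{tr}X$ give
$$\min\{X_{11},1\}\le f(X)\le1+a(\operatorname{tr}X-1)+k\phi(\|Z\|). \tag{3.5}$$

Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$. In all examples $B=(\sqrt2,0,\dots,0)^\top$ and $AB=-B$. Hence $X^*=\operatorname{Diag}(1,0,\dots,0)$ and $r=1$. The examples have parameters $\alpha,\beta\ge1$. Constants $c_j>0$ are independent of $\alpha,\beta$, while the $O(\cdot)$ terms may depend on them.

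(i) Let $J$ be the shift with $Je_1=0$ and $Je_{j+1}=e_j$. Put
$$N_\beta=I+\beta J,\qquad T=\begin{pmatrix}1&\alpha e_1^\top\\0&I\end{pmatrix},\qquad A=T\begin{pmatrix}-1&0\\0&N_\beta\end{pmatrix}T^{-1}.$$
We use the coordinates
$$X=T\begin{pmatrix}x&y^\top\\y&Z\end{pmatrix}T^\top,\qquad R(X)=T\begin{pmatrix}2-2x&\beta(Jy)^\top\\\beta Jy&N_\beta Z+ZN_\beta^\top\end{pmatrix}T^\top. \tag{3.6}$$
Congruence by $T$ preserves the lower right block, and $X_{11}=x+2\alpha y_1+\alpha^2Z_{11}$.

Let $\Delta=\operatorname{Diag}(\beta^{k-1},\dots,\beta,1)$, so that $N_\beta\Delta=\Delta N_1$. The matrix
$$\Gamma=\int_0^\infty e^{-tN_1}e_ke_k^\top e^{-tN_1^\top}dt$$
solves $N_1\Gamma+\Gamma N_1^\top=e_ke_k^\top$. It is positive definite because the vectors $J^je_k$ span $\mathbb R^k$. Put
$$g=\lambda_k(\Gamma),\qquad\nu=1/|\operatorname{Diag}(0,\dots,0,1)|,\qquad\rho=\beta^{k-1}\sqrt\epsilon.$$

We first bound the optimal value from above. Take
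$$x=1,\qquad y=-\sqrt{\nu g}\,\rho\,e_1,\qquad Z=\nu\epsilon\,\Delta\Gamma\Delta.$$
Then $Z\succeq\nu g\epsilon\Delta^2\succeq yy^\top$, so $X\succeq0$. Since $k\ge2$, the matrix $T$ fixes the last coordinate vector. Hence $R(X)=\nu\epsilon\operatorname{Diag}(0,\dots,0,1)$, and $X$ is feasible.

Choose $K$ such that $\phi(t)\le K\sqrt t$ for arbitrarily small $t>0$. We consider those $\epsilon$ for which this inequality holds at $t=\nu\|\Gamma\|\rho^2$. For $\phi(t)=t^p$ with $p\ge1/2$, we take $K=1$, and all small $\epsilon$ qualify. By (3.5),
$$f(X)\le1-\big(2a\alpha\sqrt{\nu g}-kK\sqrt{\nu\|\Gamma\|}\big)\rho+O(\epsilon).$$
Fix $\alpha$, independently of $\beta$, so that the bracket is at least two. Then
$$\min_{\tilde{\mathcal F}}f\le1-2\rho+O(\epsilon). \tag{3.7}$$

Now let $X$ be any feasible matrix of rank at most $n-2$. Its block $Z$ is singular. The matrix $E=N_\beta Z+ZN_\beta^\top$ is a block of $R(X)$, so $\|E\|\le c_1\epsilon$. For $\hat Z=\Delta^{-1}Z\Delta^{-1}$ we have
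$$N_1\hat Z+\hat ZN_1^\top=\Delta^{-1}E\Delta^{-1},\qquad\|\Delta^{-1}E\Delta^{-1}-E_{kk}e_ke_k^\top\|\le c_2\epsilon/\beta.$$
The Lyapunov operator of $N_1$ is invertible, so $\|\hat Z-E_{kk}\Gamma\|\le c_3\epsilon/\beta$. Evaluating on a unit vector in $\ker\hat Z$ gives $g|E_{kk}|\le c_3\epsilon/\beta$. Therefore $\|\hat Z\|\le c_4\epsilon/\beta$ and $Z_{11}\le c_4\rho^2/\beta$.

By (3.6), $x=1+O(\epsilon)$, and semidefiniteness gives $y_1^2\le xZ_{11}$. So (3.5) yields
$$f(X)\ge1-2\alpha\sqrt{c_4/\beta}\,\rho-O(\epsilon).$$
Fix $\beta\ge\max\{1,4\alpha^2c_4\}$. Then $f(X)\ge1-\rho-O(\epsilon)$. By (3.7), $X$ is not optimal when $\epsilon$ is small.

(ii) By concavity, $\phi(t)\le Kt$ for some $K$ and all $t\ge0$. Put $\Lambda=\operatorname{Diag}(1,2,\dots,k)$ and $u=e_1+e_2$, and take
$$A=\begin{pmatrix}-1&\alpha u^\top\\0&-\Lambda\end{pmatrix},\qquad X=\begin{pmatrix}x&y^\top\\y&Z\end{pmatrix}.$$
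The $(1,1)$, $(2,1)$ and $(2,2)$ blocks of $R(X)$ are
$$2-2x+2\alpha u^\top y,\qquad\alpha Zu-(I+\Lambda)y,\qquad-\Lambda Z-Z\Lambda. \tag{3.8}$$
Let $w=4e_1-5e_2$ and $Z_0=I+5ww^\top$. Then $u^\top(I+\Lambda)^{-1}Z_0u=-5/6$. With $\mu=1/|\operatorname{Diag}(0,\Lambda Z_0+Z_0\Lambda)|$, choose
$$Z=\mu\epsilon Z_0,\qquad y=\alpha(I+\Lambda)^{-1}Zu,\qquad x=1-\tfrac56\mu\alpha^2\epsilon.$$
The first two blocks in (3.8) vanish, so $|R(X)|=\epsilon$. Also $X\succ0$ for small $\epsilon$, since $yy^\top=O(\epsilon^2)$. By (3.5),
$$\min_{\tilde{\mathcal F}}f\le1-(c_5\alpha^2-c_6)\epsilon.$$

Suppose that a solution $X$ has rank one. Here $\gamma=1$, so Theorem 3.3(ii) gives $x=1+O(\epsilon)$ and $y=O(\epsilon)$. Thus $Z=yy^\top/x=O(\epsilon^2)$. The second block in (3.8) gives $\|y\|\le c_7\epsilon+O(\epsilon^2)$. The first block and (3.5) then give
$$f(X)\ge1-c_8\alpha\epsilon-O(\epsilon^2).$$
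For a large fixed $\alpha$ and small $\epsilon$, this contradicts optimality.

(iii) Use the example in (i) with $\alpha=\beta=1$, and take $x=1$, $y=-\theta e_1$ and $Z=\theta^2e_1e_1^\top$. By (3.6), the residual is a fixed matrix times $\theta^2$. So $X$ is feasible for $\theta=c_9\sqrt\epsilon$. Its only nonzero eigenvalue is $(1-\theta)^2+\theta^2$, so $\min_{\tilde{\mathcal F}}f\le1-a\theta$ for small $\epsilon$. By (3.5), every solution has $X_{11}\le1-a\theta$. $\square$

In the example of part (i), the matrix $T\begin{pmatrix}0&e_1^\top\\e_1&0\end{pmatrix}T^\top$ has rank two, lies in $\ker\mathcal L$, and is tangent at $X^*$ to the rank-one matrices. The restricted isometry and injectivity hypotheses of [1, 7, 14] therefore fail for it, while Theorems 3.3 and 3.4 apply.

Theorems 3.3 and 3.5 combine into a characterization. Call $\phi$ *exact at small noise* for an equation if $(\tilde P_\phi)$ is exact for all sufficiently small $\epsilon$ and all $\epsilon$-admissible data.

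**Corollary 3.6.** *Fix $n\ge3$, a norm $|\cdot|$ and $\kappa\in[0,1)$, and consider the feasible equations (1.1) of order $n$ with $B\ne0$.*

(i) *A surrogate is exact at small noise for all of them if and only if $\lim_{t\downarrow0}\phi(t)/\sqrt t=\infty$.*

(ii) *It is exact at small noise for all of those whose operator has no eigenvalue with positive real part if and only if $\lim_{t\downarrow0}\phi(t)/t=\infty$.*

*For Schatten $p$-minimization, these conditions are $p<1/2$ and $p<1$, respectively.*

## 4. Conclusions

With exact data and no tolerance, all Schatten exponents in $(0,1]$ give the lowest-rank semidefinite solution of a feasible extended Lyapunov equation. A small tolerance separates them. All remain accurate to order $\sqrt\epsilon$, but for $n\ge3$ only the exponents below $1/2$ give minimal rank on every instance. Weighting the trace by the regularized inverse of the observed Gramian gives an exact convex relaxation with error of order $\epsilon$.

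These results concern global minimizers and $\epsilon$-admissible data. The allowed noise level $\epsilon_0$ depends on the noiseless equation, and we have not estimated it explicitly.
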